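\documentclass[a4paper,11pt,british]{article}
\usepackage{babel}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\SetKw{KwPP}{Public Parameters:}
\renewcommand{\Pr}{\mathsf{Pr}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Bin}{\mathtt{Bin}}
\newcommand{\M}{\mathcal{M}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title{A Short Privacy Proof for Vector Aggregation \\ in the Shuffle Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shuffling allows a collector to aggregate data from many devices while each device adds only a little noise.
Scott, Cormode and Maple proposed a shuffled protocol for vectors, in which every user applies randomized response to $t$ sampled coordinates, and analyzed it using advanced composition.
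We give a short, self-contained proof of their privacy theorem, with the same constants.
A two-point convexity inequality compares the evidence available to the collector with a weighted sum of fair signs, and Markov's inequality does the rest.
The argument also removes a logarithmic factor, and all dependence on $t$, from the noise rate.
For $t=1$ we prove the theorem exactly as stated.
For $t\ge2$ we show that the statement needs two qualifications: a user's reports must not stay linked to one another, and $\delta$ must not be too close to $1$.
We prove it for unlinked reports and all $\delta\le0.98$, and show that it can fail at $\delta=0.9995$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many distributed computations, including the rounds of Federated Learning, amount to adding up vectors held by different people.
Differential Privacy (DP)~\cite{dmns} limits what such a computation can reveal about any one of them.
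In the Shuffle Model, reports are anonymized before they are collected, so that the noise added by each user helps to protect all the others.

Scott \emph{et al.}~\cite{scm} gave a protocol for vector summation in this model.
Each of $n$ users samples $t$ out of $d$ coordinates, rounds them to precision $1/k$, and replaces each by a random value with probability $\gamma$.
Their main theorem~\cite[Theorem~4.1]{scm} says that an explicit $\gamma$ of order $dk\log(1/\delta)\log(2t/\delta)/(n\varepsilon^2)$ gives $(\varepsilon,\delta)$-DP.

Our first contribution is a simpler proof of this theorem.
To compare two output distributions $P$ and $Q$, one usually studies the privacy loss $\log(P/Q)$.
It adds over independent coordinates, but here it is nonlinear in the observed counts and can be infinite, so it has to be truncated and estimated.
We study the \emph{score} $(P-Q)/(P+Q)$ instead.
On one coordinate, the score is exactly an average of fair signs.
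On several coordinates, it is no more spread out than the sum of the individual scores.
Consequently we have no privacy loss to truncate and no privacy budget to divide, and we invoke no composition theorem or other privacy result.
The same proof shows that $\gamma$ of order $dk\log(2/\delta)/(n\varepsilon^2)$ suffices for every $t$.

Our second contribution is to correct the statement for $t\ge2$.
The analysis in~\cite{scm} works with one histogram for each coordinate, and these histograms are all that its analyzer uses.
We prove the theorem for the mechanism that releases them.
If the $t$ reports of a user are instead visible as one message, the theorem is false.
Even for histograms, it is false when $\delta$ is very close to $1$.
Neither issue arises for $t=1$, the setting recommended in~\cite{scm}.

\section{Related Work}\label{sec:related}

The Shuffle Model originates with Bittau \emph{et al.}~\cite{bittau} and Cheu \emph{et al.}~\cite{cheu}.
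In 2019, Balle \emph{et al.}~\cite{blanket} analyzed shuffled randomized response by treating the random reports as a \emph{privacy blanket}.
They write the likelihood ratio as a quotient of two counts and apply a Chernoff bound to each.
Scott \emph{et al.}~\cite{scm} repeat this on every sampled coordinate with a reduced budget, and combine the results by advanced composition~\cite[Theorem~3.20]{dr}.
That route needs further work in two places.
The views of the coordinates are treated as independent, although sampling is without replacement.
Also, the number of users who sample a coordinate is bounded from above, where privacy calls for a lower bound.

A second route goes through binomial noise.
Feldman \emph{et al.}~\cite{clones} reduce shuffling to counting fair coins, which they call \emph{clones}.
The reduction in our Lemma~\ref{lem:protocol} is this idea, applied to the blanket on each coordinate.
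One could then appeal to the analysis of the multidimensional binomial mechanism by Agarwal \emph{et al.}~\cite{cpsgd}, or to the recent one by Zhang \emph{et al.}~\cite[Lemma~1]{zhang}.
Both estimate the privacy loss, control several error terms, and require a minimum number of coins.
Our Lemma~\ref{lem:binomial} treats the unit shift that is needed here, with no error terms and for any number of coins.

The score has a long history outside privacy.
The rule $(a+b)/(1+ab)$ for combining two scores, and the reduction of symmetric channels to binary ones, are standard in coding theory~\cite{land}.
Following Evans \emph{et al.}~\cite{ekps}, Abbe and Boix-Adser\`a~\cite[Lemma~A.7]{abbe} proved that the second moment of the score is subadditive.
This is the case $f(x)=x^2$ of our Lemma~\ref{lem:scores}, and they do not need symmetry.
Kontorovich~\cite[Theorem~3]{kontorovich} gave the corresponding total variation bound for symmetric Bernoulli products.
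Avital \emph{et al.}~\cite{akvz}, whose term is \emph{midpoint score}, use the coordinate scores to determine the total variation distance between products up to constants.
A small $\delta$ requires exponential moments, so we prove a comparison for all convex functions.
We are not aware of an earlier statement of it.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, $[d]$ denotes $\{1,\dots,d\}$, and $\vec 1$ is the all-ones vector.

\subsection{Differential Privacy}

A dataset is a tuple $\vec D=(\vec x_1,\dots,\vec x_n)$ of vectors in $[0,1]^d$.
Two datasets are \emph{neighbours} if they differ in one user's vector.
For random variables $X,X'$ and $\varepsilon>0$, put
\[
\Delta_\varepsilon(X,X')=\max_E\bigl(\Pr[X\in E]-e^\varepsilon\,\Pr[X'\in E]\bigr).
\]
A mechanism $\M$ is $(\varepsilon,\delta)$-DP if $\Delta_\varepsilon(\M(\vec D),\M(\vec D'))\le\delta$ for all neighbours $\vec D,\vec D'$.
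Throughout, we write
\[
\tau=\frac{e^\varepsilon-1}{e^\varepsilon+1}=\tanh(\varepsilon/2).
\]

\subsection{Measuring Evidence}

Let $P,Q$ be distributions on a finite set, with midpoint $W=(P+Q)/2$.
The \emph{score} of $(P,Q)$ is the random variable
\[
T=\frac{P(\omega)-Q(\omega)}{P(\omega)+Q(\omega)}\in[-1,1],\qquad\text{where }\omega\sim W.
\]
Thus $P=(1+T)W$ and $Q=(1-T)W$, and $P>e^\varepsilon Q$ exactly where $T>\tau$.
The score is \emph{symmetric} if $T$ and $-T$ have the same distribution.

\section{Privacy of Vector Sum in the Shuffle Model}\label{sec:main}

In this section we recall the protocol, prove its privacy, and then discuss how far the statement can be strengthened.

\subsection{The Protocol}\label{sec:protocol}

Fix integers $n\ge2$, $d,k\ge1$ and $t\in[d]$.
Every user independently runs Algorithm~\ref{alg:local}, which is the local randomizer of~\cite[Algorithm~2]{scm} with the coordinate labels written out.

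\begin{algorithm}[ht]
\DontPrintSemicolon
\SetArgSty{textnormal}
\KwPP{$d$, $k$, $t$, and $\gamma\in[0,1]$}\\
\KwIn{$\vec x=(x^{(1)},\dots,x^{(d)})\in[0,1]^d$}
\KwOut{$t$ reports in $[d]\times\{0,\dots,k\}$}
Choose a uniformly random set $I\subseteq[d]$ of size $t$\;
\For{each $l\in I$, independently}{
Let $y\leftarrow\lfloor kx^{(l)}\rfloor+\mathtt{Ber}\bigl(kx^{(l)}-\lfloor kx^{(l)}\rfloor\bigr)$\;
With probability $\gamma$, replace $y$ by a uniform element of $\{0,\dots,k\}$\;
Send the report $(l,y)$\;
}
\caption{Local Randomizer of Scott \emph{et al.}}
\label{alg:local}
\end{algorithm}

We call a report \emph{random} if the replacement took place.
The mechanism $\M$ shuffles all $nt$ reports.
Equivalently, it releases their histogram, which records how often each pair $(l,y)$ was sent.
The estimate computed in~\cite[Algorithm~3]{scm} is a function of this histogram.
When $t=1$, each user sends one report, and $\M$ is the usual single-message shuffled mechanism.

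\subsection{Privacy Analysis of Algorithm~\ref{alg:local}}\label{sec:analysis}

\begin{thm}[{cf.~\cite[Theorem~4.1]{scm}}]\label{thm:main}
Let $0<\varepsilon<6$ and $0<\delta\le1$, with $\delta\le0.98$ if $t\ge2$.
Then $\M$ is $(\varepsilon,\delta)$-DP whenever
\begin{equation}\label{eq:gamma}
\gamma=\frac{C\,dk\log(1/\delta)\log(2t/\delta)}{(n-1)\varepsilon^2}\le1,
\qquad
C=\begin{cases}56,&\text{when }\varepsilon<1,\\ 2016,&\text{when }1\le\varepsilon<6.\end{cases}
\end{equation}
\end{thm}

We first compare the score of a product with a sum of scores.
We apply this to binomial noise, and then locate that noise in the protocol.

\begin{lem}\label{lem:scores}
Let $(P_1,Q_1),\dots,(P_r,Q_r)$ have symmetric scores $Z_1,\dots,Z_r$, taken to be independent.
Then the score $T$ of $(P_1\times\dots\times P_r,\ Q_1\times\dots\times Q_r)$ is symmetric, and for every convex $f:\mathbb R\to\mathbb R$,
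\[
\E f(T)\le\E f(Z_1+\dots+Z_r).
\]
\end{lem}

\begin{proof}
Take $r=2$.
With respect to the product of the two midpoints, the product distributions have densities $(1+Z_1)(1+Z_2)$ and $(1-Z_1)(1-Z_2)$.
Their half-sum is $1+Z_1Z_2$ and their half-difference is $Z_1+Z_2$.
So for any function $f$, omitting terms of weight zero,
\[
\E f(T)=\E\left[(1+Z_1Z_2)\,f\!\left(\frac{Z_1+Z_2}{1+Z_1Z_2}\right)\right].
\]
Changing both signs shows that $T$ is symmetric.

Condition on $|Z_1|$ and $|Z_2|$, say with $|Z_1|\ge|Z_2|=b$, and then on $Z_1=a$.
The sign of $Z_2=\pm b$ is still fair, so the right-hand side becomes an average of $f$ over the points
\[
\frac{a\pm b}{1\pm ab}=a\pm b\,\frac{1-a^2}{1\pm ab},
\qquad\text{with weights }\frac{1\pm ab}{2}.
\]
These points have weighted mean $a$.
They lie in $[a-b,a+b]$, because $b\le|a|$ gives $1-a^2\le1\pm ab$.
A convex $f$ lies below its chord on this interval, so the average is at most $\frac12f(a-b)+\frac12f(a+b)$.
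This is the conditional expectation of $f(Z_1+Z_2)$, as required.

For $r>2$, treat the first $r-1$ pairs as one pair, use the case just proved, and apply induction to the convex function $x\mapsto\E f(x+Z_r)$.
\end{proof}

\begin{lem}\label{lem:binomial}
Let $\vec B$ have independent coordinates $B_l\sim\Bin(m_l,\frac12)$, where $m_l\ge0$, and put $V=\sum_l1/(m_l+1)$.
Then
\[
\Delta_\varepsilon(\vec B+\vec1,\vec B)\le\min\Bigl\{2e^{-\tau^2/(2V)},\ \sqrt V\Bigr\}.
\]
\end{lem}

\begin{proof}
The midpoint of the laws of $B_l+1$ and $B_l$ is $W_l=\Bin(m_l+1,\frac12)$, and
\[
\Pr[B_l+1=h]=\binom{m_l}{h-1}2^{-m_l}=\frac{2h}{m_l+1}\,W_l(h).
\]
Their score is therefore $2h/(m_l+1)-1$ with $h\sim W_l$, which is the average of $m_l+1$ independent fair signs.
Let $P,Q$ be the laws of $\vec B+\vec1$ and $\vec B$, with score $T$.
By Lemma~\ref{lem:scores} and $\cosh x\le e^{x^2/2}$,
\[
\E T^2\le V,
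\qquad
\E e^{sT}\le\prod_l\Bigl(\cosh\frac{s}{m_l+1}\Bigr)^{m_l+1}\le e^{s^2V/2}.
\]
Now $P-e^\varepsilon Q$ is positive only where $T>\tau$, and it is at most $P-Q=2TW$.
Hence $\Delta_\varepsilon(\vec B+\vec1,\vec B)\le2\,\E[T\,\mathbf 1_{T>\tau}]$.
This is at most $2\,\Pr[T>\tau]\le2e^{-\tau^2/(2V)}$, by Markov's inequality with $s=\tau/V$.
By symmetry, it is also at most $\E|T|\le\sqrt V$.
\end{proof}

\begin{lem}\label{lem:protocol}
Let $\varepsilon>0$ and $\gamma,\delta\in(0,1]$, and put $\mu=\dfrac{2\gamma t(n-1)}{d(k+1)}$.
Then $\M$ is $(\varepsilon,\delta)$-DP under either of the conditions
\[
\textnormal{(a)}\quad\mu\tau^2\ge8t\log(2/\delta),
\qquad\qquad
\textnormal{(b)}\quad t\,\frac{1-e^{-\mu}}{\mu}\le\delta^2.
\]
\end{lem}

\begin{proof}
Let $\vec D,\vec D'$ differ in the vector of user $n$, say, and run both executions with the same randomness.
Fix the randomness of user $n$; our bounds will hold for every such choice.
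This user sends reports $(l,u_l)$ under $\vec D$ and $(l,v_l)$ under $\vec D'$, on the same $t$ coordinates.
Let $J$ be the set of those coordinates with $u_l\ne v_l$.
If $J$ is empty, the outputs coincide, so assume that it is not.

For $l\in J$, a \emph{coin at $l$} is a random report from another user that equals $(l,u_l)$ or $(l,v_l)$.
The number of coins at $l$ is $m_l\sim\Bin(n-1,p)$, where $p=\frac td\cdot\gamma\cdot\frac2{k+1}$.
Thus
\begin{equation}\label{eq:pgf}
\E(1-x)^{m_l}=(1-px)^{n-1}\le e^{-\mu x}\qquad(0\le x\le1).
\end{equation}

Condition on everything except which of its two possible values each coin shows.
Random reports have independent uniform values, so the coins are now independent and fair.
Let $B_l\sim\Bin(m_l,\frac12)$ count the coins at $l$ that show $u_l$.
Let $F(\vec h)$ be the histogram made of $h_l$ copies of $(l,u_l)$ and $m_l+1-h_l$ copies of $(l,v_l)$ for each $l\in J$, standing for the coins and user $n$, together with all the remaining reports, which are fixed.
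The output is $F(\vec B+\vec1)$ under $\vec D$ and $F(\vec B)$ under $\vec D'$.
Applying Lemma~\ref{lem:binomial} to the events $F^{-1}(E)$ and averaging over the conditioning gives
\[
\Delta:=\Delta_\varepsilon(\M(\vec D),\M(\vec D'))\le\E\min\Bigl\{1,\ 2e^{-\tau^2/(2V)},\ \sqrt V\Bigr\},
\qquad V=\sum_{l\in J}\frac1{m_l+1}.
\]
The counts $m_l$ may be dependent, but we use only their marginal bound~\eqref{eq:pgf}.

Assume (a).
Markov's inequality and~\eqref{eq:pgf} with $x=\frac12$ give $\Pr[m_l<\mu/2]\le(2/e)^{\mu/2}\le e^{-\mu/8}$.
If every $m_l\ge\mu/2$, then $V\le2t/\mu$.
Since $\tau<1$,
\[
\Delta\le te^{-\mu/8}+2e^{-\mu\tau^2/(4t)}\le t(\delta/2)^t+2(\delta/2)^2\le\delta/2+\delta/2.
\]

Assume (b).
Integrating~\eqref{eq:pgf} over $[0,1]$ gives $\E[1/(m_l+1)]\le(1-e^{-\mu})/\mu$, so $\Delta\le\sqrt{\E V}\le\delta$.
\end{proof}

It remains to substitute the value of $\gamma$.
Condition (b) is needed only for $\delta>\frac12$.

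\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $\delta=1$ is vacuous, so let $\delta<1$.
Put $K=C/\varepsilon^2$.
In both ranges of $\varepsilon$ we have $K\ge56$ and $K\tau^2\ge56\tanh^2(\frac12)>11.9$; for $\varepsilon<1$ this uses the concavity bound $\tau\ge\varepsilon\tanh(\frac12)$.
As $k+1\le2k$, equation~\eqref{eq:gamma} gives
\[
\mu\ge Kt\log(1/\delta)\log(2t/\delta).
\]
If $\delta\le\frac12$, then (a) holds, because $11.9\log2>8$.

If $\delta>\frac12$, we check (b) using $\mu\ge56t(1-\delta)\log(2t)$.
For $t\ge2$ we have $\mu/t\ge77(1-\delta)\ge\delta^{-2}$ on $[\frac12,0.98]$, where by convexity it suffices to test the endpoints.
For $t=1$ we have $1+\mu/2\ge1+19(1-\delta)\ge\delta^{-2}$ on $[\frac12,1]$ in the same way.
This suffices because $(1-e^{-\mu})/\mu\le1/(1+\mu/2)$, which is a rearrangement of $\tanh(\mu/2)\le\mu/2$.
\end{proof}

\subsection{Improved Bounds for All $t$}\label{sec:improved}

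Solving condition (a) for $\gamma$ gives a guarantee with no upper limit on $\varepsilon$ and no exceptional values of $\delta$.

\begin{cor}\label{cor:improved}
For every $t\in[d]$, $\varepsilon>0$ and $\delta\in(0,1]$, the mechanism $\M$ is $(\varepsilon,\delta)$-DP whenever
\[
\frac{4d(k+1)\log(2/\delta)}{(n-1)\tanh^2(\varepsilon/2)}\le\gamma\le1.
\]
\end{cor}

The proof above shows that this threshold is below~\eqref{eq:gamma} for all $\delta\le\frac12$ and $\varepsilon<6$.
For $\varepsilon\le1$ it is at most $38dk\log(2/\delta)/((n-1)\varepsilon^2)$.
A bound of this order is obtained in~\cite[Section~4.5]{scm} only for $t=1$.

\subsection{Limits of the Theorem for $t\ge2$}\label{sec:limits}

The statement in~\cite{scm} is set in the single-message model and allows every $\delta\in(0,1]$.
For $t\ge2$, neither of our departures from it can be dropped.

\begin{prop}\label{prop:limits}
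Fix $d=t\ge2$, $k=1$ and $0<\varepsilon<1$, and let $\gamma$ be given by~\eqref{eq:gamma}.
\begin{enumerate}
\item[(i)] Suppose that the $t$ reports of each user are shuffled as one message.
For every $\delta\in(0,1)$, the resulting mechanism fails to be $(\varepsilon,\delta)$-DP for all large $n$.
\item[(ii)] For every $\delta<1$ sufficiently close to $1$, the mechanism $\M$ fails to be $(\varepsilon,\delta)$-DP for all large $n$.
One such case is $t=6$, $\varepsilon=0.95$, $\delta=0.9995$.
\end{enumerate}
\end{prop}

The proof is in the Appendix.
We do not determine the largest constant that could replace $0.98$ in Theorem~\ref{thm:main}.
Above $0.98$, Corollary~\ref{cor:improved} still supplies a valid noise rate.

\section{Conclusion}\label{sec:conclusion}

The protocol of Scott \emph{et al.}~\cite{scm} hides each of a user's $t$ reports among about $\mu$ fair coins.
By Lemma~\ref{lem:scores}, the collector's evidence is then dominated by a weighted sum of fair signs with variance about $t/\mu$.
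Since $\mu$ is itself proportional to $t$, the required noise rate does not depend on the number of sampled coordinates.
Lemma~\ref{lem:scores} uses nothing about the protocol beyond symmetry, so it may also be useful for other mechanisms whose score is simpler than their privacy loss.

\appendix
\section*{Proof of Proposition~\ref{prop:limits}}

\begin{proof}
In $\vec D'$ let every user hold the zero vector, and form $\vec D$ by giving user $n$ the vector $\vec1$.
As $n\to\infty$, we have $\gamma\to0$ and
\[
\frac{n\gamma}{2}\longrightarrow\lambda:=\frac{28t\log(1/\delta)\log(2t/\delta)}{\varepsilon^2}.
\]
Under $\vec D$, all $t$ reports of user $n$ have value $1$ with probability $(1-\gamma/2)^t\to1$.
Under $\vec D'$, each report independently has value $1$ with probability $\gamma/2$.

For (i), consider the event that some message has all its values equal to $1$.
Its probability tends to $1$ under $\vec D$, and is at most $n(\gamma/2)^t\to0$ under $\vec D'$.

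For (ii), consider the event that every coordinate receives a report with value $1$.
Its probability tends to $1$ under $\vec D$, and is at most $(n\gamma/2)^t\to\lambda^t$ under $\vec D'$.
So privacy fails for all large $n$ if $e^\varepsilon\lambda^t<1-\delta$.
This holds for $\delta$ near $1$, since $\lambda=O(1-\delta)$ and $t\ge2$.
For $t=6$, $\varepsilon=0.95$ and $\delta=0.9995$, we have $\lambda<0.232$ and $e^\varepsilon\lambda^6<4.3\cdot10^{-4}<1-\delta$.
\end{proof}

\end{document}
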